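# HELLY-TYPE THEOREMS FOR CONTINGENT EPIDERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb R^n$, $n\ge2$, be ordered by a closed, pointed and solid convex cone, written as an intersection of half-spaces. A set-valued map which is stable at an ideal minimal value is epidifferentiable there with respect to each half-space, but not always with respect to the cone. In this paper we ask for the least $k$ such that epidifferentiability with respect to every intersection of $k$ of the half-spaces implies it with respect to the cone. We prove that $k=n$ suffices, and can be necessary only for lattice orders. If $n+2$ of the half-spaces are in general position, then $k=\lceil n/2\rceil+1$ suffices, and this is sharp for $n\ge4$. Moreover we determine the optimal $k$ for homogeneous cones with their extreme half-spaces, for polynomials of degree at most $r\ge2$ ordered pointwise on a compact set with interior, and, by a linear criterion, for every finite family of half-spaces.

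*2020 Mathematics Subject Classification*: 49J53, 52A35, 90C29.

*Key words and phrases*: Set-valued maps, Contingent epiderivative, Half-spaces, Ideal minimal points, Helly number.

## 1. INTRODUCTION

Let $Y\neq\{0\}$ and $Z$ be normed spaces with $2\le n=\dim Z<\infty$, and let $C\subset Z$ be a closed convex pointed cone with nonempty interior. Let $\Lambda$ be a *representation* of $C$, that is, a set of nonzero linear functionals such that
$$C=\bigcap_{\lambda\in\Lambda}H_\lambda,\qquad H_\lambda=\{z\in Z:\lambda(z)\ge0\}.$$
For $J\subset\Lambda$ we write $C_J=\bigcap_{\lambda\in J}H_\lambda$. We consider maps $F:Y\to2^Z$ which are stable at a point $(\bar y,\bar z)$ of their graph and satisfy $F(\bar y)\subset\bar z+C$, and we call them *admissible*. By $\Gamma(F,D)$ we denote the family of contingent epiderivatives of $F$ at that point with respect to a cone $D$. The subject of this paper is the implication
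$$\Gamma(F,C_J)\ne\emptyset\ \text{ for every }J\subset\Lambda\text{ with }|J|\le k\quad\Longrightarrow\quad\Gamma(F,C)\neq\emptyset.\tag{1.1}$$

**Definition 1.1.** The *Helly number* $h(\Lambda)$ is the least $k\ge1$ such that (1.1) holds for every admissible map.

Contingent epiderivatives of set-valued maps, introduced by Jahn and Rauh [8], often fail to exist. Rodríguez-Marín and Sama characterized their existence by ideal minimal points [12] and by variational systems [13]. In [14] they replaced $C$ by the half-spaces of a representation, and Hernández, Rodríguez-Marín and Sama [5] extended this method to compositions $F\circ g$ with $g$ stable. These works cover the two ends of (1.1):

- If $|J|=1$, an epiderivative always exists [5, Theorem 2.5].
- If $J=\Lambda$, it may not exist, even for a composition of epidifferentiable maps [5, Example 1]. Its existence is a hypothesis of the chain rule [5, Theorem 3.2].

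To our knowledge the intermediate cones $C_J$ have not been studied. The criterion of [12] and Helly's theorem give $h(\Lambda)\le n+1$, and we know of no better bound in the literature.

Let $C^+$ be the positive dual cone. By $\kappa(\Lambda)$ we denote the least number of members of $\Lambda$ whose sum lies in $\operatorname{int}(C^+)$. For finite $\Lambda$ this is the codegree of Nill and Padrol [10]. Functionals are *in general position* if any $n$ of them are linearly independent. Our main results are the following.

**Theorem 1.2.**

(a) *One has $\kappa(\Lambda)\le h(\Lambda)\le n$. If $h(\Lambda)=n$, then $C$ is simplicial, so that $Z$ is a vector lattice.*

(b) *If $\Lambda$ contains $n+2$ functionals in general position, then $h(\Lambda)\le\lceil n/2\rceil+1$. For all $n\ge4$ and $N\ge n+2$, equality holds for some cone represented by its $N$ facets, which are in general position.*

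(c) *If $C$ is homogeneous and $\Lambda$ consists of the extreme functionals of $C^+$, then $h(\Lambda)=\kappa(\Lambda)$. For a symmetric cone this is the rank.*

(d) *Let $Z$ be the space of polynomials of degree at most $r\ge2$ in $s\ge2$ variables, and let $\Lambda$ consist of the evaluations on a compact set with nonempty interior. Then $h(\Lambda)=\binom{s+\lfloor r/2\rfloor}{s}$.*

(e) *If $\Lambda$ has $N<\infty$ members, then $h(\Lambda)\ge N/(N-n+1)$. For $2\le k\le n$, a smallest representation of $\mathbb R^n_+$ with $h(\Lambda)\le k$ has exactly $\lceil k(n-1)/(k-1)\rceil$ members.*

In (b) nothing is assumed about the remaining members of $\Lambda$, which may be infinite in number. The number in (c) is the Carathéodory number of $C^+$ at its interior points, studied in [1, 4, 7].

The paper is arranged in this way. In Section 2 we translate (1.1) into a problem on compact sets. In Section 3 we prove (a) and (b). In Section 4 we prove (c) and (d), and we give an exact criterion for finite representations, from which (e) follows. We do not obtain an exact formula for arbitrary infinite representations.

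## 2. PRELIMINARIES AND NOTATIONS

For $A\subset Z$ and a closed convex cone $D$ we write $\operatorname{IMin}(A,D)=\{a\in A:A\subset a+D\}$. By $T(S,x)$ we denote the contingent cone, and by $D_cF(\bar y,\bar z)$ the map whose graph is $T(\operatorname{graph}(F),(\bar y,\bar z))$. An *extreme functional* is a generator of an extreme ray of $C^+$. We shall often use that a positive combination of members of $C^+$ lies in $\operatorname{int}(C^+)$ if and only if they have no common zero in $C\setminus\{0\}$. The next two definitions are those of [5].

**Definition 2.1.** $F$ is *stable* at $(\bar y,\bar z)$ if there is $M>0$ such that $\|z-\bar z\|\le M\|y-\bar y\|$ whenever $z\in F(y)$ and $y\ne\bar y$ is close enough to $\bar y$.

**Definition 2.2.** Let $L=\operatorname{dom}(D_c(F+D)(\bar y,\bar z))$. The family $\Gamma(F,D)$ consists of the maps $\varphi:L\to Z$ such that
$$\varphi(u)+D=D_c(F+D)(\bar y,\bar z)(u)\quad\text{for every }u\in L.$$

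Given a nonempty compact set $A\subset Z$, we put $m(\lambda)=\min_{a\in A}\lambda(a)$. Minimizers of functionals are always taken over $A$. Thus $\operatorname{IMin}(A,C_J)$ is the set of common minimizers of the members of $J$.

**Definition 2.3.** $A$ has *property* $(M_k)$ if any $k$ or fewer members of $\Lambda$ have a common minimizer.

The first half of the next proof is the stable case of the criterion in [12].

**Proposition 2.4.** *One has $h(\Lambda)\le k$ if and only if $\operatorname{IMin}(A,C)\ne\emptyset$ for every nonempty compact set $A$ with property $(M_k)$.*

*Proof.* Let $F$ be admissible. Put $A(0)=\{0\}$ and $A(u)=D_cF(\bar y,\bar z)(u)$ for $u\ne0$. These sets are compact by stability. For every closed convex cone $D\supset C$ we claim that
$$D_c(F+D)(\bar y,\bar z)(u)=A(u)+D.\tag{2.1}$$
The inclusion $\supset$ is immediate. Conversely, let $t_j(y_j-\bar y,z_j+d_j-\bar z)\to(u,v)$, where $t_j>0$, $y_j\to\bar y$, $z_j\in F(y_j)$ and $d_j\in D$. Whenever $y_j=\bar y$, we replace $z_j$ by $\bar z$ and $d_j$ by $d_j+z_j-\bar z\in D$. Then $\|t_j(z_j-\bar z)\|\le M\|t_j(y_j-\bar y)\|$ for large $j$. Hence a subsequence of $t_j(z_j-\bar z)$ converges to some $a\in A(u)$, and $v-a\in D$.

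By (2.1), $\Gamma(F,D)\ne\emptyset$ if and only if $\operatorname{IMin}(A(u),D)\neq\emptyset$ whenever $A(u)\ne\emptyset$. This proves sufficiency. For necessity take $F(y)=\|y\|A$ at $(0,0)$, for which $A(u)=\|u\|A$. ■

**Lemma 2.5.** *One has $h(\Lambda)\ge\max\{2,\kappa(\Lambda)\}$. Moreover, if $A$ has property $(M_k)$, then:*

(i) *If $\mu$ is a positive combination of at most $k$ members of $\Lambda$, every minimizer of $\mu$ minimizes each of them.*

(ii) *If $k\ge\kappa(\Lambda)$ and some $b\in Z$ satisfies $\lambda(b)=m(\lambda)$ for all $\lambda\in\Lambda$, then $b\in\operatorname{IMin}(A,C)$.*

*Proof.* A compact base of $C$ has no ideal minimal point, since $n\ge2$. It has property $(M_1)$. It also has property $(M_k)$ for $k<\kappa(\Lambda)$, because then any $k$ members of $\Lambda$ have a common zero on it. This gives the inequality.

(i) Let $\mu=\sum t_i\lambda_i$ with $t_i>0$. A common minimizer of the $\lambda_i$ shows that $m(\mu)=\sum t_im(\lambda_i)$, and the assertion follows.

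(ii) We have $A\subset b+C$. Take $\kappa(\Lambda)$ functionals with interior sum, and a common minimizer $a$. They all vanish at $a-b\in C$, so $a=b$. ■

## 3. BOUNDS FOR THE HELLY NUMBER

Firstly we give the bounds valid for all representations. From [9, Sections 2.3 and 2.4] we use three facts on logarithmically homogeneous self-concordant barriers:

- If $C$ has one with parameter $\nu$, so does $C^+$.
- Such a barrier restricts to any linear section meeting the interior.
- On a simplicial cone its parameter is at least the dimension.

**Theorem 3.1.** *One has $h(\Lambda)\le n$, and equality implies that $C$ is simplicial. If $C$ has a logarithmically homogeneous self-concordant barrier with parameter $\nu$, then $h(\Lambda)\le\nu$.*

*Proof.* Let $1\le k<h(\Lambda)$, and let $A$ have property $(M_k)$ but no ideal minimal point. Let $\Lambda_1$ be the closure of $\{\lambda/\|\lambda\|:\lambda\in\Lambda\}$. By compactness of $A$, any $k$ members of $\Lambda_1$ have a common minimizer.

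Fix $\mu\in\operatorname{int}(C^+)$. The set of lower bounds $\{b:A\subset b+C\}$ is nonempty, closed and contained in a translate of $-C$. Hence $\mu$ attains its maximum on it at some $b$. Put
$$B=\{\lambda\in\Lambda_1:\lambda(b)=m(\lambda)\}.$$
The convex cone generated by $B$ is closed, since $B$ is a compact subset of $C^+\setminus\{0\}$ and $C^+$ is pointed.

We claim that this cone contains $\mu$. Otherwise there is $z$ with $\mu(z)>0\ge\lambda(z)$ for all $\lambda\in B$. Subtracting a small interior point of $C$ from $z$, we may assume $\lambda(z)<0$ on $B$, and hence on a neighborhood of $B$ in $\Lambda_1$. Outside this neighborhood $m(\lambda)-\lambda(b)$ is bounded away from zero. Therefore $b+\varepsilon z$ is a lower bound of $A$ for small $\varepsilon>0$, against the choice of $b$.

Consequently we can choose an inclusion-minimal set $\{\lambda_1,\dots,\lambda_p\}\subset B$ with interior sum. If $p\le k$, these functionals have a common minimizer $a$ and they vanish at $a-b\in C$. Then $b=a$ is an ideal minimal point, which is excluded. Thus $p>k$.

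By minimality there are $c_1,\dots,c_p\in C$ with $\lambda_i(c_j)=\delta_{ij}$. So the $\lambda_i$ are independent and $k<p\le n$, which proves $h(\Lambda)\le n$.

Now take $k=h(\Lambda)-1$. If $h(\Lambda)=n$, then $p=n$ and $z=\sum\lambda_i(z)c_i$ for all $z$, so the $c_i$ generate $C$. In any case, the section of $C^+$ by the span of the $\lambda_i$ is the simplicial cone they generate, and it meets $\operatorname{int}(C^+)$. Hence $\nu\ge p\ge h(\Lambda)$. ■

A simplicial cone represented by its facets has $\kappa(\Lambda)=h(\Lambda)=n$. The next result shows that a single linear relation can lower this number considerably.

**Proposition 3.2.** *Let $\lambda_1,\dots,\lambda_n\in\Lambda$ be linearly independent, and let $\lambda_0=\sum t_i\lambda_i$ belong to $\Lambda$. If exactly $q$ coefficients $t_i$ are positive, then*
$$h(\Lambda)\le\max\{q,\;n+2-q\}.$$

*Proof.* Let $k$ be this maximum and let $A$ have property $(M_k)$. The set $P=\{\lambda_0\}\cup\{\lambda_i:t_i\le0\}$ has at most $k-1$ members. A common minimizer $a$ of $P$ minimizes
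$$\lambda_0+\sum_{t_i\le0}|t_i|\lambda_i=\sum_{t_i>0}t_i\lambda_i .$$
By Lemma 2.5(i) it minimizes all of $\lambda_1,\dots,\lambda_n$, so it is unique. For every $\lambda\in\Lambda$ the set $P\cup\{\lambda\}$ has a common minimizer, which must be $a$. Therefore $a\in\operatorname{IMin}(A,C)$. ■

It remains to find a relation whose signs are evenly divided. The rotation argument below is the usual proof of the linear van Kampen–Flores theorem (see [3] for that theorem and for Gale diagrams).

**Theorem 3.3.** *If $\Lambda$ contains $n+2$ functionals in general position, then $h(\Lambda)\le\lceil n/2\rceil+1$.*

*Proof.* The relations $\sum t_i\lambda_i=0$ among these functionals form a plane $R\subset\mathbb R^{n+2}$. A nonzero element of $R$ has at most one zero coordinate, so no coordinate vanishes identically on $R$. Hence, along the unit circle of $R$, the coordinates change sign one at a time.

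Take a point of the circle with a zero coordinate. After a change of sign it has at most $\lceil n/2\rceil$ positive coordinates. Move it slightly so that the zero becomes negative, and call the result $t$. Then $-t$ has more than $\lceil n/2\rceil$ positive coordinates. Between $t$ and $-t$ we therefore meet a relation with one zero, $\lceil n/2\rceil$ positive and $\lfloor n/2\rfloor+1$ negative coordinates.

Solve this relation for a functional with positive coefficient. The other $n$ functionals involved are independent, and Proposition 3.2 applies with $q=\lfloor n/2\rfloor+1$. ■

The hypothesis holds, in particular, whenever $\Lambda$ is not contained in finitely many hyperplanes through the origin. The next examples show that neither the conclusion nor the number $n+2$ can be improved in general. The first adapts the construction of cyclic polytopes [3].

**Example 1.** Let $n\ge4$ and $N\ge n+2$. On the polynomials in one variable of degree less than $n$, consider
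$$\lambda_i(p)=p(i)\quad(1\le i<N),\qquad\lambda_N(p)=-p(N).$$
These functionals are in general position. In the relation among any $n+1$ of them, the first four coefficients alternate in sign. So they generate a pointed cone, and none is a nonnegative combination of the others. Thus they represent a pointed solid cone with exactly $N$ facets.

Let $A$ consist of $0$ and the polynomials
$$p_S(t)=\prod_{i\in S}\Big(\frac{t-i}{N-i}\Big)^2,\qquad S\subset\{1,\dots,N-1\},\quad|S|=\lceil n/2\rceil-1.$$
Then $m(\lambda_i)=0$ for $i<N$, and $m(\lambda_N)=-1$. A set of $\lceil n/2\rceil$ functionals is minimized by some $p_S$ if it contains $\lambda_N$, and by $0$ otherwise. No point minimizes all $N$ functionals. Hence $h(\Lambda)=\lceil n/2\rceil+1$.

**Example 2.** Let $n\ge6$ and
$$Z=\{(x,y)\in\mathbb R^{n-1}\times\mathbb R^2:x_1+\dots+x_{n-1}=y_1+y_2\}.$$
Let $\Lambda$ consist of the $n+1$ coordinates, which are in general position. The set $\{(e_i,(1,0)):1\le i<n\}$ has property $(M_{n-2})$ and no ideal minimal point. Hence $h(\Lambda)\ge n-1>\lceil n/2\rceil+1$. Here $\kappa(\Lambda)=2$, so $h$ and $\kappa$ can be far apart.

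## 4. COMPUTATION FORMULAS

We begin with *homogeneous* cones, those whose linear automorphisms act transitively on the interior. The adjoint maps then act transitively on $\operatorname{int}(C^+)$.

We use Ishi's realization [6] and the description of the extreme rays in [15], both in the form given in [1, Sections 2 and 3.2]. Up to isomorphism, there are matrix spaces $V_{ij}$, $i<j$, such that $Z$ consists of the symmetric block matrices $X$ with
$$X_{ii}=\xi_i(X)I,\quad\xi_i(X)\in\mathbb R,\qquad X_{ij}\in V_{ij}\quad(i<j),$$
and $C$ consists of the positive semidefinite members of $Z$. The extreme functionals are exactly
$$\lambda_W(X)=\operatorname{tr}(W^{\mathsf T}XW),$$
where, for some index $j$, the block column $W$ has blocks $W_i\in V_{ij}$ for $i<j$, $W_j=tI$ with $t>0$, and $W_i=0$ for $i>j$. In particular every $\xi_i$ is extreme.

**Theorem 4.1.** *If $C$ is homogeneous and $\Lambda$ is the set of extreme functionals, then $h(\Lambda)=\kappa(\Lambda)$.*

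*Proof.* Put $k=\kappa(\Lambda)$, which is at least $2$, and let $A$ have property $(M_k)$. By Lemma 2.5 it is enough to find an ideal minimal point. Let $a$ minimize the trace, and let $B$ be the convex cone of all functionals minimized by $a$. We first prove that
$$\operatorname{tr}\in\operatorname{int}(B).\tag{4.1}$$

Let $W$ have index $j$ and let $i<j$. By $W^-$ and $W^0$ we denote the columns obtained on replacing $W_i$ by $-W_i$ and by $0$. The parallelogram law gives, with the Frobenius norm,
$$\lambda_W+\lambda_{W^-}=2\lambda_{W^0}+2\|W_i\|^2\xi_i.\tag{4.2}$$
By Lemma 2.5(i), if the terms on one side belong to $B$, so do those on the other.

The trace lies in $\operatorname{int}(C^+)$, so by homogeneity it is a sum of $k$ extreme functionals. Let $\lambda_W$ be one of them, of index $j$. Changing the sign of the $i$-th block row and column preserves both $C$ and the trace. Hence, by Lemma 2.5(i), $B$ contains all functionals obtained from $\lambda_W$ by changing the signs of blocks $W_i$ with $i<j$.

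By (4.2), $\xi_i\in B$ whenever $i<j$ and $W_i\ne0$. Using (4.2) to delete these blocks one after another, for all choices of the remaining signs, we also obtain $\xi_j\in B$. For each $i$, one of the $k$ columns has a nonzero $i$-th block, since the functionals add up to the trace. Therefore every $\xi_i$ belongs to $B$.

Now we read (4.2) from right to left. For $i<j$ and $U\in V_{ij}$, the cone $B$ contains both functionals
$$X\mapsto\operatorname{tr}(X_{jj})+\|U\|^2\xi_i(X)\pm2\operatorname{tr}(U^{\mathsf T}X_{ij}).$$
Suppose that $\operatorname{tr}(X)=0$ and that every member of $B$ is nonnegative at $X$. Then all $\xi_i(X)$ vanish, and hence so do all $X_{ij}$. Thus $B$ has no supporting hyperplane at the trace, and (4.1) follows.

By (4.1), $a$ is the unique minimizer of every functional near the trace. Automorphisms of $C$ preserve property $(M_k)$, so the minimizer is unique and locally constant throughout $\operatorname{int}(C^+)$. This set is connected. Therefore $a$ minimizes all its members, and $a\in\operatorname{IMin}(A,C)$. ■

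For a symmetric cone $\kappa(\Lambda)$ is the rank [4, 7]. So $h(\Lambda)=2$ for second-order cones, and $h(\Lambda)=r$ for the semidefinite order on real symmetric $r\times r$ matrices, where $n=r(r+1)/2$.

For other homogeneous cones the Helly number can be smaller than the rank. The positive semidefinite $3\times3$ matrices with $X_{12}=0$ form a homogeneous cone of rank $3$. There $2\operatorname{tr}=\lambda_{(1,1,1)}+\lambda_{(-1,-1,1)}$, so $h(\Lambda)=2$.

Next we consider pointwise orders. The value of $\kappa(\Lambda)$ found below is related to the width estimates for sums of even powers in [11]. The new point is that this many half-spaces also decide epidifferentiability.

**Theorem 4.2.** *Let $\Omega\subset\mathbb R^s$ be compact with nonempty interior. Let $Z$ be the space of polynomials of degree at most $r\ge2$, and let $\Lambda$ consist of the evaluations at points of $\Omega$. Then*
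$$h(\Lambda)=\lceil r/2\rceil+1\quad\text{if }s=1,\qquad h(\Lambda)=\binom{s+\lfloor r/2\rfloor}{s}\quad\text{if }s\ge2.$$

*Proof.* Put $q=\lfloor r/2\rfloor$ and $k=\binom{s+q}{s}$. Let us prove first that $\kappa(\Lambda)=k$. Fewer than $k$ points are common zeros of a nonzero polynomial of degree at most $q$, whose square lies in $C$. Hence $\kappa(\Lambda)\ge k$.

After an affine change of variables, $\Omega$ contains a convex open neighborhood $U$ of the set
$$\Pi_q=\{\alpha\in\mathbb Z_+^s:\alpha_1+\dots+\alpha_s\le q\},$$
which has $k$ points. We claim that a polynomial $p$ of degree at most $2q+1$, nonnegative on such a neighborhood and vanishing on $\Pi_q$, is zero. This is clear if $s=0$ or $q=0$. Otherwise, by induction on $s+q$, $p$ vanishes on the hyperplane $x_s=0$. Nonnegativity gives $p=x_s^2\tilde p$, where $\tilde p$ has degree at most $2q-1$, is nonnegative on $U$ and vanishes on $\Pi_{q-1}+e_s$. By induction $\tilde p=0$. Thus $\kappa(\Lambda)=k$.

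Let $s=1$ and $r=2q$. The relation among any $r+2$ evaluations has $q+1$ coefficients of each sign. By Lemma 2.5(i), property $(M_{q+1})$ implies $(M_{r+2})$, and Theorem 3.1 yields an ideal minimal point. Hence $h(\Lambda)=\kappa(\Lambda)=q+1$.

Let $s=1$ and $r=2q+1$. Theorem 3.3 gives $h(\Lambda)\le q+2$. Consider the compact set
$$A=\Big\{\prod_{i=0}^q(t-t_i)^2-t^{r+1}:t_0,\dots,t_q\in\Omega\Big\}\subset Z.$$
It has property $(M_{q+1})$. Its pointwise minimum on $\Omega$ is $-t^{r+1}$, which does not belong to $Z$. Hence $h(\Lambda)=q+2$.

Finally let $s\ge2$, so that $k\ge q+2$. Let $A$ have property $(M_k)$, and put $m(x)=\min_{a\in A}a(x)$. By the case $s=1$, for every line $\ell$ meeting $\operatorname{int}(\Omega)$, the function $m$ agrees on $\ell\cap\Omega$ with a polynomial of degree at most $r$.

Lagrange interpolation in each variable shows that $m$ agrees with a polynomial $b$ on an open cube contained in $\Omega$. The degree of $b$ is at most $r$, since this holds on every line through the cube. Each point of $\Omega$ lies on such a line, so $m=b$ on $\Omega$. Lemma 2.5 gives $h(\Lambda)=k$. ■

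The same method applies to stochastic dominance.

**Example 3.** Let $P$ be a finite connected poset with at least three elements, whose longest chain has $l+1$ elements. Let $Z$ be the space of signed measures on $P$ of total mass zero. Let $\Lambda$ consist of the functionals $\lambda_U(z)=z(U)$, where $U$ is a nonempty proper upper set. Then
$$h(\Lambda)=\max\{2,l\}.$$

Indeed, $\operatorname{int}(C^+)$ consists of the strictly increasing functions modulo constants. A longest chain shows that $\kappa(\Lambda)\ge l$, and the upper level sets of the height function give equality. If $A$ has property $(M_2)$, the identity $\lambda_U+\lambda_V=\lambda_{U\cap V}+\lambda_{U\cup V}$ shows that $U\mapsto m(\lambda_U)$ is modular. Removing minimal elements of $U$ one at a time, we get $m(\lambda_U)=b(U)$ for a fixed $b\in Z$, and Lemma 2.5 applies. For $P=\{0,1\}^s$ with $s\ge2$ this gives $h(\Lambda)=s$, while $n=2^s-1$.

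For a general finite representation $\Lambda=\{\lambda_1,\dots,\lambda_N\}$, we put
$$R=\Big\{t\in\mathbb R^N:\sum t_i\lambda_i=0\Big\}.$$
By $R_k$ we denote the set of members of $R$ with at most $k$ positive coordinates.

**Theorem 4.3.** *If $\Lambda$ is finite, then $h(\Lambda)\le k$ if and only if $\kappa(\Lambda)\le k$ and $R_k$ generates $R$ as a convex cone.*

*Proof.* Assume both conditions, and let $A$ have property $(M_k)$. Given $t\in R_k$, let $a$ be a common minimizer of the $\lambda_i$ with $t_i>0$. Then
$$\sum t_im(\lambda_i)\ge\sum t_i\lambda_i(a)=0.$$
This inequality extends to the linear space $R$, so the vector $(m(\lambda_i))_i$ is orthogonal to $R$. It is therefore of the form $(\lambda_i(b))_i$, and Lemma 2.5(ii) applies.

Conversely let $h(\Lambda)\le k$. Then $\kappa(\Lambda)\le k$ by Lemma 2.5. If $R_k$ does not generate $R$, there is $w\in\mathbb R^N$, not orthogonal to $R$, with $\langle t,w\rangle\ge0$ for all $t\in R_k$. By Farkas' lemma, for each set $J$ of at most $k$ indices the system
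$$\lambda_i(a)=w_i\quad(i\in J),\qquad\lambda_i(a)\ge w_i\quad(i\notin J)$$
has a solution $a_J$. The finite set of these solutions has property $(M_k)$, and $m(\lambda_i)=w_i$ for all $i$. An ideal minimal point of this set would make $w$ orthogonal to $R$. So there is none, which contradicts $h(\Lambda)\le k$. ■

**Example 4.** Consider a graph with edge set $E$, no isolated vertices, maximum degree at most $3$, and vertex cover number $\tau\ge3$. Represent $\mathbb R^E_+$ by the coordinates together with the sums $\sum_{e\ni v}z_e$, one for each vertex $v$. Then $\kappa(\Lambda)=\tau$. Under property $(M_3)$, the vector $b$ of coordinatewise minima satisfies $\lambda(b)=m(\lambda)$ on $\Lambda$. By Lemma 2.5, $h(\Lambda)=\tau$. Computing $\tau$ for such graphs is NP-hard [2], and hence so is computing $h(\Lambda)$.

We finish with the multiobjective case. With the natural representation of $\mathbb R^n_+$, all $n$ objectives have to be examined together. Theorem 4.3 tells exactly how many weighted sums must be added in order to examine only $k$ functionals at a time.

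**Corollary 4.4.** *Every representation with $N<\infty$ members satisfies*
$$h(\Lambda)\ge\frac{N}{N-n+1}.$$
*For $C=\mathbb R^n_+$ and $2\le k\le n$, the least size of a representation with $h(\Lambda)\le k$ is $\lceil k(n-1)/(k-1)\rceil$.*

*Proof.* Let $h(\Lambda)\le k$, and choose a set $J$ of at most $k$ indices with $\sum_{i\in J}\lambda_i\in\operatorname{int}(C^+)$. This sum is a combination of all the $\lambda_i$ with strictly positive coefficients. Hence some $t\in R$ has $t_i>0$ for every $i\notin J$.

Since $\dim R=N-n$, Theorem 4.3 and Carathéodory's theorem express $t$ as a sum of at most $N-n$ members of $R_k$. Counting positive coordinates gives $N-k\le k(N-n)$. This is the first assertion, and for $k\ge2$ it is equivalent to $N\ge k(n-1)/(k-1)$.

For $\mathbb R^n_+$, let $p=\lceil(n-1)/(k-1)\rceil$ and
$$\sigma_j(z)=z_1+\dots+z_{1+j(k-1)},\qquad0\le j<p.$$
The coordinates together with $\sigma_1,\dots,\sigma_{p-1}$ form a representation with $n+p-1=\lceil k(n-1)/(k-1)\rceil$ members.

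Let $A$ have property $(M_k)$. Suppose that the minimizers of $\sigma_j$ are exactly the common minimizers of the coordinates occurring in it, as is true for $j=0$. Then $\sigma_j$ and the next $k-1$ coordinates have a common minimizer, so the same statement holds for $\sigma_{j+1}$. At the last step, a common minimizer of $\sigma_{p-1}$ and the at most $k-1$ remaining coordinates belongs to $\operatorname{IMin}(A,\mathbb R^n_+)$. ■
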